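# Exact Conditions for the Almost Sure Convergence of the Values of the Stochastic Proximal Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic proximal gradient method with a deterministic convex proximal term, uniformly smooth convex samples, finite variance at a solution, and Robbins–Monro step sizes. In Euclidean spaces its iterates converge almost surely. We show that its objective values need not. For step sizes $(n+1)^{-a}$, with $1/2<a<1$ and $0\le r<1-a$, the objective gap is almost surely $o(n^{-r})$ if the gradient error at a solution has a finite moment of order $2/(a-r)$. For every law without that moment, this fails on a problem in the plane. For arbitrary Robbins–Monro step sizes, we characterize the error laws for which the values converge on all problems in separable Hilbert spaces. In that setting, all such step sizes work exactly when the error has a weak fourth moment, and the supremum of the almost sure rate exponents under $p$ moments is $1/2-1/p$.

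## 1. Introduction

Let $\mathsf H$ be a separable real Hilbert space. We consider composite problems whose smooth term is available only through samples.

**Problem 1.1.** Let $\beta>0$, let $f\in\Gamma_0(\mathsf H)$, and let $k$ be a random variable with values in a measurable space $\mathsf K$. For every $\mathsf k\in\mathsf K$, let $g_{\mathsf k}\colon\mathsf H\to\mathbb R$ be convex with a $\beta$-Lipschitzian gradient. Suppose that $g_{\mathsf k}(x)$ and $\nabla g_{\mathsf k}(x)$ are jointly measurable in $(\mathsf k,x)$, that $g=\mathsf Eg_k$ is real-valued, and that $\nabla g=\mathsf E\nabla g_k$. Suppose also that, for some $z\in\operatorname{Argmin}(f+g)$,
$$\zeta=\|\nabla g_k(z)-\nabla g(z)\|\quad\text{satisfies}\quad\mathsf E\zeta^2<+\infty.$$
The task is to minimize $f+g$. We denote the objective gap by $\varphi=f+g-\min(f+g)$.

**Algorithm 1.2.** In the setting of Problem 1.1, let $(\gamma_n)_{n\in\mathbb N}$ be a *Robbins–Monro sequence*, that is, $\gamma_n>0$, $\sum\gamma_n=+\infty$, and $\sum\gamma_n^2<+\infty$. Let $x_0$ be square integrable and let $(k_n)_{n\in\mathbb N}$ be independent copies of $k$, independent of $x_0$. Iterate
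$$x_{n+1}=\operatorname{prox}_{\gamma_nf}\big(x_n-\gamma_n\nabla g_{k_n}(x_n)\big).$$

Madariaga [11, Theorem 3.5] studies this method in Euclidean spaces and allows $f$ to be sampled too. He proves that, almost surely, the iterates converge to a solution and $\liminf\varphi(x_n)=0$. His Assumption 3.2 keeps a selection of subgradients of $f+g$ bounded on bounded subsets of $\operatorname{dom}\partial f$. Under it, $\varphi(x_n)=O(\|x_n-\lim x_j\|)$, so the lower limit is a limit. That assumption excludes, for instance, entropies and logarithmic barriers. For deterministic $f$, both of his conclusions survive its removal (Lemma 3.3). We ask whether the convergence of the values survives as well.

It does not, and we determine what must replace the assumption.

- Let $\gamma_n=(n+1)^{-a}$, with $1/2<a<1$, and let $0\le r<1-a$. If $\mathsf E\zeta^{2/(a-r)}<+\infty$, then $n^r\varphi(x_n)\to0$ almost surely. Every other square integrable law of $\zeta$ occurs in a planar problem on which $x_n\to z$ and $\limsup n^r\varphi(x_n)=+\infty$ almost surely (Theorems 3.5 and 4.3). The case $r=0$ is included.
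- For any Robbins–Monro sequence and any law of $\zeta$, the values converge almost surely on all problems if and only if $\sum_n\mathsf P[\gamma_n\zeta^2>\rho]<+\infty$ for every $\rho>0$ (Corollary 5.3).
- If only $\mathsf E\zeta^p<+\infty$ is known, where $p\ge2$, no Robbins–Monro sequence guarantees an almost sure rate $n^{-r}$ with $r>1/2-1/p$. For $p>2$, every smaller exponent is attained (Corollary 5.4).

For general step sizes the lower bounds use the space $\ell^2$. We prove their Euclidean versions only for power step sizes.

Earlier results on the convergence of the iterates include [1, 3, 14]. For the values of composite problems, the available results concern averaged iterates [1], expectations [4, 10, 15], or high probability bounds under light-tailed errors [10]. The closest work treats the case $f=0$. There, finite variance already gives polynomial almost sure rates [9], and Ou, Paudice, and Wang [12] obtain nearly tight lower bounds from rare large errors. Our examples also use rare errors, but their effect is of a different order. Near a solution, an error of size $\zeta$ raises a smooth objective by about $\gamma_n^2\zeta^2$. A proximal term with slope $\zeta/2$ turns the same error into a gap of order $\gamma_n\zeta^2$. We know of no earlier example in which the values of Algorithm 1.2 fail to converge.

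Section 2 fixes the notation and recalls some probabilistic tools. Section 3 proves the sufficient conditions. Section 4 constructs the planar example, and Section 5 treats general step sizes.

## 2. Notation

We follow [2] for convex analysis. In particular, $\Gamma_0(\mathsf H)$ is the class of proper lower semicontinuous convex functions on $\mathsf H$. We write $s_+=\max\{s,0\}$, and $s_n\asymp s_n'$ means that $s_n/s_n'$ stays between two positive constants. For Algorithm 1.2, we set
$$t_n=\sum_{i<n}\gamma_i,\qquad\xi_n=\nabla g_{k_n}(x_n)-\nabla g(x_n),\qquad\zeta_n=\|\nabla g_{k_n}(z)-\nabla g(z)\|,$$
and $\mathsf E_n$ denotes the expectation conditional on $\mathcal X_n=\sigma(x_0,k_0,\dots,k_{n-1})$. Thus $\zeta_n$ is a copy of $\zeta$ independent of $\mathcal X_n$, and
$$\mathsf E_n\xi_n=0,\qquad\|\xi_n\|\le\zeta_n+2\beta\|x_n-z\|.\tag{2.1}$$

Let $(S_n)$ be a square integrable real martingale with $S_0=0$, and let $W_n$ be the sum of the conditional variances of its first $n$ increments. For $s,\eta>0$, the Dubins–Savage inequality [6] states that
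$$\mathsf P[(\exists n)\ S_n\ge s+\eta W_n]\le\frac1{1+\eta s}.\tag{2.2}$$
If the increments are bounded by $b$ and $W_n\le W$ for all $n$, Freedman's inequality [7] states that
$$\mathsf P[(\exists n)\ S_n\ge s]\le\exp\Big(-\frac{s^2}{2(W+bs)}\Big).\tag{2.3}$$
We also use Lévy's Borel–Cantelli lemma: events $B_n\in\mathcal X_{n+1}$ occur infinitely often a.s. on $[\sum_n\mathsf P(B_n\mid\mathcal X_n)=+\infty]$.

## 3. Convergence analysis

We analyze the values under either of two assumptions.

**Assumption 3.1.** For every $\rho>0$, $\sum_{n}\mathsf P[\gamma_n\zeta^2>\rho]<+\infty$.

**Assumption 3.2.** $\gamma_n=(n+1)^{-a}$ with $1/2<a<1$, $0\le r<1-a$, and $\mathsf E\zeta^{2/(a-r)}<+\infty$.

By the Borel–Cantelli lemmas, the first says that $\gamma_n\zeta_n^2\to0$ a.s., and the moment condition in the second says that $n^r\gamma_n\zeta_n^2\to0$ a.s. Neither restricts $f$, and the first imposes no regularity on the step sizes.

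We need two lemmas. The first gathers standard facts, which hold without these assumptions.

**Lemma 3.3.** *Let $(x_n)$ be generated by Algorithm 1.2. Then the following hold.*

*(i) If $\gamma_n\beta\le1/2$ and $y\in\operatorname{dom}f$, then*
$$\gamma_n\big(\varphi(x_{n+1})-\varphi(y)\big)\le\tfrac12\|x_n-y\|^2-\tfrac12\|x_{n+1}-y\|^2-\gamma_n\langle\xi_n\mid x_n-y\rangle+\gamma_n^2\|\xi_n\|^2.\tag{3.1}$$
*In particular,*
$$\varphi(x_{n+1})\le\varphi(x_n)+\gamma_n\|\xi_n\|^2.\tag{3.2}$$

*(ii) $(\|x_n-z\|)$ converges a.s., $\liminf\varphi(x_n)=0$ a.s., and $\mathsf E\varphi(x_n)\to0$.*

*(iii) If $\dim\mathsf H<+\infty$, then $(x_n)$ converges a.s. to a solution.*

*Proof.* (i): The characterization of the proximity operator and the descent lemma give
$$\gamma_n\big(f(x_{n+1})-f(y)\big)\le\langle x_n-x_{n+1}-\gamma_n\nabla g(x_n)-\gamma_n\xi_n\mid x_{n+1}-y\rangle,$$
$$g(x_{n+1})-g(y)\le\langle\nabla g(x_n)\mid x_{n+1}-y\rangle+\tfrac\beta2\|x_{n+1}-x_n\|^2.$$
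Add $\gamma_n$ times the second inequality to the first. Then (3.1) follows from $\gamma_n\|\xi_n\|s-s^2/4\le\gamma_n^2\|\xi_n\|^2$ with $s=\|x_{n+1}-x_n\|$. Taking $y=x_n$ gives (3.2), which is trivial if $x_n\notin\operatorname{dom}f$.

(ii): Each $x_n$ is square integrable, since $\operatorname{prox}_{\gamma_nf}$ is nonexpansive. By (2.1) and (3.1), there is a constant $C$ such that, for large $n$,
$$\mathsf E_n\|x_{n+1}-z\|^2+2\gamma_n\mathsf E_n\varphi(x_{n+1})\le(1+C\gamma_n^2)\|x_n-z\|^2+C\gamma_n^2.$$
The Robbins–Siegmund theorem [13] shows that $(\|x_n-z\|)$ converges a.s. Set $e_n=\mathsf E\varphi(x_n)$. Taking expectations, we see that $(\mathsf E\|x_n-z\|^2)$ is bounded and that a tail of $\sum\gamma_ne_{n+1}$ is finite. Hence $\liminf\varphi(x_n)=0$ a.s. By (3.2), $e_{n+1}\le e_n+C'\gamma_n$ for large $n$, so $e_{n+1}^2\le e_n^2+2C'\gamma_ne_{n+1}$. Thus $(e_n)$ converges, and its limit must be $0$.

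(iii): The variance is finite at every solution, so (ii) applies to each point of a countable dense set of solutions. Hence, a.s., $(\|x_n-z'\|)$ converges for all solutions $z'$. By (ii) and lower semicontinuity, some cluster point is a solution, and it is therefore the limit. ∎

Inequality (3.2) alone would require control of $\sum\gamma_n\|\xi_n\|^2$ over intervals of fixed duration. The next lemma uses it only over very short intervals. It reaches them by comparing $x_n$ with a moving average of the iterates, an idea of Zamani and Glineur [16] that was adapted to stochastic methods in [10].

**Lemma 3.4.** *Let $R\ge1$ and $0<\theta<1/3$. There exists $\delta_0>0$, depending only on $R$, $\theta$, $\beta$, and $\mathsf E\zeta^2$, with the following property. Let $m<N$ be integers, set $\delta=\max_{m\le n<N}\gamma_n$, and let $\rho$ satisfy*
$$\delta\le\delta_0,\qquad\delta^{1-3\theta}\le\rho\le1,\qquad t_N-t_m\le\frac1\delta,\qquad\sum_{n=m}^{N-1}\mathsf P[\gamma_n\zeta^2>\rho]\le1.\tag{3.3}$$
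*Let $G$ be the event that $\|x_n-z\|\le R$ and $\gamma_n\zeta_n^2\le\rho$ whenever $m\le n<N$. Then, on $G$ and outside an event of probability at most $\delta^2$,*
$$\varphi(x_n)\le50\rho/\theta\quad\text{for every }n\le N\text{ such that }t_n-t_m\ge R^2/\rho.$$

*Proof.* We decrease $\delta_0$ whenever needed. Set
$$\lambda=\delta^{1-2\theta},\qquad\sigma^2=\mathsf E(\zeta+2\beta R)^2,\qquad\pi_n=\mathsf P[\gamma_n\zeta^2>\rho].$$
Note that $\delta\le\lambda\le\rho\delta^\theta$. Let $\hat\xi_n=\xi_n$ if $\|x_n-z\|\le R$ and $\gamma_n\zeta_n^2\le\rho$, and let $\hat\xi_n=0$ otherwise. Since $2\beta R\le\sqrt{\rho/\delta}$ for small $\delta$, (2.1) and the Cauchy–Schwarz inequality yield
$$\gamma_n\|\hat\xi_n\|^2\le4\rho,\qquad\mathsf E_n\|\hat\xi_n\|^2\le\sigma^2,\qquad\|\mathsf E_n\hat\xi_n\|\le\sigma\sqrt{\pi_n}.\tag{3.4}$$

*Step 1: short intervals.* Starting from $m$, cut $\{m,\dots,N-1\}$ into consecutive cells, closing a cell as soon as its step sizes add up to at least $\lambda$. The last cell may be incomplete. There are at most $1+\delta^{-2}$ cells, and the step sizes in each add up to at most $2\lambda$.

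The variables $Y_n=\gamma_n\|\hat\xi_n\|^2/(4\rho)$ lie in $[0,1]$. By convexity of the exponential,
$$\mathsf E_n\delta^{-\theta Y_n}\le1+\delta^{-\theta}\mathsf E_nY_n\le\exp\big(\delta^{-\theta}\gamma_n\sigma^2/(4\rho)\big).$$
Multiplying over a cell gives $\mathsf E\,\delta^{-\theta\sum Y_n}\le e^{\sigma^2}$. By Markov's inequality, each cell satisfies
$$\sum_{n\in\text{cell}}\gamma_n\|\hat\xi_n\|^2\le20\rho/\theta\tag{3.5}$$
outside an event of probability at most $e^{\sigma^2}\delta^5$.

*Step 2: a moving average.* Let $\{J',\dots,J-1\}$ be a complete cell such that $t_J-t_m\ge R^2/(2\rho)$. For $m\le n\le J$, set $\lambda_n=t_J-t_n+\lambda$. For $m\le n<J$, set $\alpha_n=\gamma_n/\lambda_n=1-\lambda_{n+1}/\lambda_n$. Starting from $y_m=z$ and $A_m=0$, define
$$y_{n+1}=(1-\alpha_n)y_n+\alpha_nx_{n+1},\qquad A_{n+1}=(1-\alpha_n)A_n+\alpha_n\varphi(x_{n+1}),$$
and put $V_n=A_n+\|x_n-y_n\|^2/(2\lambda_n)$. By convexity, $0\le\varphi(y_n)\le A_n$. Moreover,
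$$\frac{\|x_{n+1}-y_{n+1}\|^2}{\lambda_{n+1}}\le\frac{\|x_{n+1}-y_n\|^2}{\lambda_n}.$$
Dividing (3.1), with $y=y_n$, by $\lambda_n$ therefore gives
$$V_{n+1}\le V_n-\alpha_n\langle\xi_n\mid x_n-y_n\rangle+\alpha_n\gamma_n\|\xi_n\|^2.\tag{3.6}$$
On $G$ we have $V_m\le\rho$. In the $j$th cell counted backward from $J$, we have $\alpha_n\le\delta/(j\lambda)$. Hence, if all the cells satisfy (3.5),
$$\sum_{n=m}^{J-1}\alpha_n\gamma_n\|\hat\xi_n\|^2\le\frac{20\rho}\theta\,\delta^{2\theta}\big(1+\ln(1+\delta^{-2})\big)\le\rho.\tag{3.7}$$

*Step 3: the linear term.* Set $X_n=-\alpha_n\langle\hat\xi_n\mid x_n-y_n\rangle1_{[V_n\le4\rho]}$. On $[V_n\le4\rho]$ we have $\|x_n-y_n\|^2\le8\rho\lambda_n$, so (3.4) gives $|X_n|\le6\rho\delta^\theta$. Since $\sum\alpha_n\le\ln(\lambda_m/\lambda)$ and $\delta\le\rho\delta^{3\theta}$,
$$W:=8\rho\sigma^2\sum_{n=m}^{J-1}\frac{\gamma_n^2}{\lambda_n}\le8\rho\sigma^2\delta\ln(1+\delta^{-2})\le\rho^2\delta^{2\theta}.$$
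It follows from (3.3), (3.4), and the Cauchy–Schwarz inequality that
$$\sum\mathsf E_nX_n^2\le W,\qquad\sum|\mathsf E_nX_n|\le\Big(W\sum\pi_n\Big)^{1/2}\le\rho.$$
Apply (2.3) to the increments $X_n-\mathsf E_nX_n$, with $s=\rho$ and $b=12\rho\delta^\theta$. All partial sums of $(X_n)$ are then at most $2\rho$, outside an event of probability at most $\exp(-\delta^{-\theta}/26)$.

*Step 4: conclusion.* The exceptional events, over all the cells, have total probability at most
$$(1+\delta^{-2})\big(e^{\sigma^2}\delta^5+e^{-\delta^{-\theta}/26}\big)\le\delta^2.$$
We work on $G$ outside these events, so that $\hat\xi_n=\xi_n$. By (3.6), (3.7), and induction, $V_n\le4\rho$ for $m\le n\le J$. Now
$$A_J=\sum_{n=m}^{J-1}\Big(\frac\lambda{\lambda_{n+1}}-\frac\lambda{\lambda_n}\Big)\varphi(x_{n+1}),$$
and the coefficients with $n\ge J'$ add up to $1-\lambda/\lambda_{J'}\ge1/2$. Hence $\varphi(x_l)\le8\rho$ for some $l$ with $J'<l\le J$.

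Finally, let $n\le N$ satisfy $t_n-t_m\ge R^2/\rho$, and take the last complete cell with $J\le n$. Then $t_J-t_m\ge R^2/\rho-\lambda\ge R^2/(2\rho)$, so the above applies. The indices from $l$ to $n-1$ meet at most two cells. Thus (3.2) and (3.5) give $\varphi(x_n)\le8\rho+40\rho/\theta\le50\rho/\theta$. ∎

We can now prove that the values converge.

**Theorem 3.5.** *In the setting of Problem 1.1, let $(x_n)$ be generated by Algorithm 1.2. Then the following hold.*

*(i) Under Assumption 3.1, $\varphi(x_n)\to0$ a.s.*

*(ii) Under Assumption 3.2, $n^r\varphi(x_n)\to0$ a.s.*

*Proof.* By Lemma 3.3(ii), it suffices to fix an integer $R\ge1$ and argue on $[\sup_n\|x_n-z\|\le R]$.

(i): Fix $\rho\in\left]0,1\right]$ and $\theta=1/4$. Let $m_j$ be the first index such that $t_{m_j}\ge2jR^2/\rho$. We apply Lemma 3.4 with $m=m_j$ and $N=m_{j+2}$. The corresponding maximal step sizes satisfy $\sum_j\delta_j^2\le2\sum_n\gamma_n^2<+\infty$. For large $j$, (3.3) holds and $t_{m_{j+1}}-t_{m_j}\ge R^2/\rho$. Moreover, a.s., $\gamma_n\zeta_n^2\le\rho$ for large $n$. The Borel–Cantelli lemma yields $\limsup\varphi(x_n)\le200\rho$ a.s. Now let $\rho\to0$ along a sequence.

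(ii): Fix $\varepsilon\in\left]0,1\right]$ and $\theta\in\left]0,1/3\right[$ such that $a(1-3\theta)>r$. The moment condition gives
$$\sum_n\mathsf P[\gamma_n\zeta^2>\varepsilon(n+1)^{-r}]<+\infty.\tag{3.8}$$
We apply Lemma 3.4 with $m=2^j$, $N=2^{j+2}$, and $\rho=\varepsilon2^{-jr}$. Here $\delta\asymp2^{-ja}$, while $t_N-t_m$ and $t_{2m}-t_m$ are both of order $2^{j(1-a)}$. Since $r<1-a<a$, (3.8) shows that (3.3) holds and that $t_{2m}-t_m\ge R^2/\rho$ for large $j$. It also shows that, a.s., $G$ occurs for all large $j$. As before, $\limsup n^r\varphi(x_n)\le50\cdot4^r\varepsilon/\theta$ a.s., and $\varepsilon$ is arbitrary. ∎

## 4. Application to planar problems

We show that the moment in Assumption 3.2 is necessary, for every law, in dimension two.

**Problem 4.1.** Let $1/2<a<1$ and $0\le r<1-a$. Choose $d>2/(2a-1)$ and set
$$p=\frac2{a-r},\qquad M=d(a+r),\qquad\mu=\frac{a-r}{a+r},\qquad\kappa=\frac{d(a-r)}{2(1-a)},$$
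so that $2<M<d$ and $0<\mu\le1$. For $(u,v)\in\mathbb R^2$ and $0<s\le1$, define
$$\chi(u)=u_+^M,\qquad h(u,v)=v+\chi(u),\qquad\ell_s(u,v)=v+\chi(s)+\chi'(s)(u-s),$$
$$w(u,v)=\sup_{0<s\le1}s^{-\kappa}\big(\ell_s(u,v)\big)_+.$$
Let $k$ be a real random variable with mean zero and finite variance. The task is to minimize $f+g$, where
$$f(u,v)=w(u,v)+\frac{|v|^{1+\mu}}{1+\mu},\qquad g(u,v)=\int_0^{|u|}\frac{\min\{s,1\}^{d+1}}{d+1}\,ds,\tag{4.1}$$
and the samples are $g_{\mathsf k}(u,v)=g(u,v)-\mathsf kv$.

This is an instance of Problem 1.1 with $\beta=1$ and $\zeta=|k|$. Its only solution is $z=0$, and $\varphi=f+g\ge w$. The noise is additive, and $f$ and $g$ do not depend on its law.

The function $w$ acts as a wall along the curve $[h=0]$, with slope about $u^{-\kappa}$ at abscissa $u$. The second term of $f$ presses the iterates against the wall, and $g$ moves them along it. The exponents are chosen so that the slope met at iteration $n$ is of order $n^{1/p}$.

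**Lemma 4.2.** *Let $u<1$ and $(q',q)\in\partial w(u,v)$. Set $c_0=1-(M+1)2^{-M}>0$. Then the following hold.*

*(i) $v\le0$, $q\ge0$, and $0\le q'\le\chi'(u)q$. If $h(u,v)<0$, then $q=q'=0$.*

*(ii) If $u>0$, then $h(u,v)\le u^\kappa w(u,v)$. If also $h(u,v)<c_0u^M$, then $q\le(2/u)^\kappa$.*

*Proof.* We have $\ell_s\le h$, with equality when $s=u$. Hence $w=0$ on $[h\le0]$, which gives the last claim in (i). The choice $s=u$ gives the first claim in (ii). Letting $s\downarrow0$ shows that $w=+\infty$ when $v>0$. Since $w$ is nondecreasing in each variable, $q$ and $q'$ are nonnegative.

Let $\tilde u>u$ and $\tilde v=v+\chi(u)-\chi(\tilde u)$. If $s\le u$, convexity of $\chi$ gives $\ell_s(\tilde u,\tilde v)\le\ell_s(u,v)$. If $s>u$, then
$$s^{-\kappa}\ell_s(\tilde u,\tilde v)\le s^{-\kappa}h(u,v)\le w(u,v),$$
by the first claim in (ii) when $u>0$, and because $h(u,v)=v\le0$ otherwise. Thus $w(\tilde u,\tilde v)\le w(u,v)$, and so $q'(\tilde u-u)\le q(\chi(\tilde u)-\chi(u))$. Letting $\tilde u\downarrow u$ completes the proof of (i).

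For $0<s\le u/2$, we have $\ell_s(u,v)\le\ell_{u/2}(u,v)=h(u,v)-c_0u^M$. If $h(u,v)<c_0u^M$, only the values $s>u/2$ contribute to $w(u,v+\varepsilon)$ for small $\varepsilon>0$. Therefore $w(u,v+\varepsilon)\le w(u,v)+(2/u)^\kappa\varepsilon$, which bounds $q$. ∎

**Theorem 4.3.** *In the context of Problem 4.1, run Algorithm 1.2 with $\gamma_n=(n+1)^{-a}$ and $x_0=(1/2,-2^{-M})$. Then $x_n\to0$ a.s. and $\mathsf E\varphi(x_n)\to0$. If $\mathsf Ek_+^p=+\infty$, then*
$$\limsup n^r\varphi(x_n)=+\infty\quad\text{a.s.}$$

*Proof.* The first two assertions follow from Lemma 3.3. Write $x_n=(u_n,v_n)$, and set $T_n(u)=u-\gamma_nu^{d+1}/(d+1)$, which is positive and increasing on $\left]0,1/2\right]$.

Suppose that $0<u_n\le1/2$. There is $(q_n',q_n)\in\partial w(x_{n+1})$ such that
$$u_{n+1}=T_n(u_n)-\gamma_nq_n',\qquad v_{n+1}=v_n+\gamma_nk_n+\gamma_n|v_{n+1}|^\mu-\gamma_nq_n.\tag{4.2}$$
Since $q_n'\ge0$, we have $u_{n+1}\le T_n(u_n)$. If $u_{n+1}\le0$, Lemma 4.2(i) would give $q_n'=0$ and hence $u_{n+1}>0$. By induction, (4.2) holds for every $n$ and
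$$0<u_n\le\bar u_n,\qquad\text{where }\bar u_0=1/2\text{ and }\bar u_{n+1}=T_n(\bar u_n).$$
Because $\bar u_{n+1}^{-d}-\bar u_n^{-d}\asymp\gamma_n$, we have $\bar u_n\asymp(n+1)^{-(1-a)/d}$. With $\nu=(1-a)(a-r)$, this gives
$$\bar u_n^M\asymp n^{-(1-a)(a+r)},\qquad\bar u_n^{M\mu}\asymp n^{-\nu},\qquad\bar u_n^{-\kappa}\asymp n^{1/p}.\tag{4.3}$$

*Step 1: the distance to the wall.* Let $(U_n)$ be either $(u_n)$ or $(\bar u_n)$, and set $D_n=-v_n-\chi(U_n)$. Then $D_0=0$.

Suppose that $D_{n+1}>0$. Then $h(x_{n+1})<0$, so $q_n=q_n'=0$ and $U_{n+1}=T_n(U_n)\ge U_nd/(d+1)$. Since $2<M<d$ and $U_n\le1/2$,
$$|v_{n+1}|^\mu\ge U_{n+1}^{M\mu}\ge U_n^{M\mu}/e,\qquad\chi(U_n)-\chi(U_{n+1})\le\gamma_nU_n^{M+d}\le\gamma_nU_n^{M\mu}/4.$$
We deduce from (4.2) that
$$D_{n+1}>0\quad\Rightarrow\quad D_{n+1}\le D_n-\gamma_nk_n-\gamma_nU_n^{M\mu}/10.\tag{4.4}$$

For $c>0$, define the $\mathcal X_n$-measurable variable
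$$Q_n(c)=\max_{n/2\le l\le n}\ \sum_{i=l}^{n-1}\gamma_i\big(-k_i-c(i+1)^{-\nu}\big)\ge0.$$
We work on the almost sure event on which $\sum\gamma_ik_i$ converges. On it, $Q_n(c)\to0$. We claim that
$$\big[(\forall i)\ U_i^{M\mu}\ge10c(i+1)^{-\nu}\big]\quad\Rightarrow\quad D_n\le Q_n(c)\ \text{ for large }n.\tag{4.5}$$
Indeed, suppose that $D_n>0$, and let $l<n$ be the last index with $D_l\le0$. By (4.4),
$$0<D_n\le\sum_{i=l}^{n-1}\gamma_i\big(-k_i-c(i+1)^{-\nu}\big).$$
Since $a+\nu<1$, we have $\sum_{n/2\le i<n}\gamma_i(i+1)^{-\nu}\to+\infty$. This forces $l\ge n/2$ for large $n$, and proves (4.5).

Next, apply (2.2) to the independent variables $-\gamma_ik_i$, taken in the order $i=n-1,n-2,\dots$, with $\eta=c(n/2)^{a-\nu}/\mathsf Ek^2$. We obtain a constant $C_c$ such that
$$(\forall s>0)\qquad\mathsf P[Q_n(c)>s]\le C_c\,n^{\nu-a}/s.\tag{4.6}$$

*Step 2: $u_n$ stays comparable to $\bar u_n$.* By (4.3), we can use (4.5) with $U_n=\bar u_n$ and a deterministic $c$. Thus, a.s. and for large $n$,
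$$|v_n|^\mu\le\bar u_n^{M\mu}+\min\{Q_n(c),1\}^\mu.\tag{4.7}$$
By (4.6) and Jensen's inequality, the last term has expectation $O\big((n^{\nu-a}\ln n)^\mu\big)$. This is $O(n^{-\nu})$, because $\nu+\nu/\mu=2a(1-a)<a$.

Set $\omega_n=\bar u_{n+1}^{M-2}$, a decreasing sequence. By (4.3),
$$\omega_n\gamma_nn^{-\nu}\asymp n^{-a-(1-a)(2a-2/d)},$$
which is summable since $2a-2/d>1$. Hence $\sum\omega_n\gamma_n|v_{n+1}|^\mu<+\infty$ a.s. By Abel summation, the series $\sum\omega_n\gamma_nk_n$ and $\sum\omega_n(v_n-v_{n+1})$ have bounded partial sums a.s. The second equation in (4.2) now gives
$$\sum\omega_n\gamma_nq_n<+\infty\quad\text{a.s.}$$
On the other hand, Lemma 4.2(i) and the first equation in (4.2) yield
$$u_{n+1}(1+M\omega_n\gamma_nq_n)\ge T_n(u_n)\ge u_n\bar u_{n+1}/\bar u_n.$$
Consequently,
$$\inf_nu_n/\bar u_n>0\quad\text{a.s.}\tag{4.8}$$
So (4.5) applies to $U_n=u_n$ too. Almost surely, there is an integer $j\ge1$ such that
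$$-h(x_n)\le Q_n(1/j)\quad\text{for large }n.\tag{4.9}$$

*Step 3: small values force small errors.* Consider the event $B=[\limsup n^r\varphi(x_n)<+\infty]$. On $B$, with constants depending on the outcome, Lemma 4.2(ii) gives
$$\big(h(x_{n+1})\big)_+=O(n^{-r-1/p})=O(\gamma_nn^{1/p}).$$
Since $r+1/p=(a+r)/2>(1-a)(a+r)$, this is $o(u_{n+1}^M)$ by (4.3) and (4.8). A second use of Lemma 4.2(ii) gives $q_n=O(n^{1/p})$. Furthermore,
$$\chi(u_n)-\chi(u_{n+1})\le M(u_n-u_{n+1})\le M\gamma_n(1+Mq_n),$$
and (4.2) implies
$$\gamma_nk_n\le h(x_{n+1})-h(x_n)+\chi(u_n)-\chi(u_{n+1})+\gamma_nq_n.$$
In view of (4.9), a.s. on $B$ there are positive integers $j$ and $K$ such that
$$k_n\le Q_n(1/j)/\gamma_n+Kn^{1/p}\quad\text{for large }n.\tag{4.10}$$

*Step 4: large errors occur.* Fix $j$ and $K$, and set
$$E_n=[Q_n(1/j)\le\gamma_nn^{1/p}]\in\mathcal X_n,\qquad\pi_n=\mathsf P[k>(K+1)n^{1/p}].$$
Since $\nu<1/p$, (4.6) gives $\mathsf P(E_n)\to1$. Since $\mathsf Ek_+^p=+\infty$, we have $\sum\pi_n=+\infty$. Therefore
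$$\frac{\sum_{n\le N}\pi_n1_{E_n}}{\sum_{n\le N}\pi_n}\to1$$
in $L^1$, and a.s. along a subsequence. In particular, $\sum\pi_n1_{E_n}=+\infty$ a.s. By Lévy's lemma, $E_n\cap[k_n>(K+1)n^{1/p}]$ occurs infinitely often a.s. Thus (4.10) fails a.s. for every pair $(j,K)$, and $\mathsf P(B)=0$. ∎

**Corollary 4.4.** *Suppose that $\dim\mathsf H\ge2$. Let $\gamma_n=(n+1)^{-a}$ with $1/2<a<1$, let $0\le r<1-a$, and fix a square integrable law on $[0,+\infty[$. Then $n^r\varphi(x_n)\to0$ a.s. for every instance of Problem 1.1 in $\mathsf H$ in which $\zeta$ has this law, and every starting point, if and only if the law has a finite moment of order $2/(a-r)$.*

*Proof.* Use Theorem 3.5(ii), and Theorem 4.3 with a symmetric $k$ such that $|k|$ has the given law. The functions are extended to be constant in the remaining directions. ∎

For $r=0$, dimension two cannot be lowered. A function in $\Gamma_0(\mathbb R)$ is continuous on its domain, so on the line Lemma 3.3(iii) already gives $\varphi(x_n)\to0$ a.s.

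## 5. Application to weighted $\ell^1$ problems

In infinite dimension, each magnitude of the error can be given its own coordinate. One function then tests all step sizes and all laws.

**Problem 5.1.** Let $\mathsf H=\ell^2(\mathbb N)$, let $\zeta\ge0$ be square integrable, and let $\varsigma$ be an independent uniform sign. For $s\ge2$, let $j(s)$ be the integer $j$ such that $2^{j+1}\le s<2^{j+2}$, and set $j(s)=0$ for $s<2$. Put $k=(\varsigma,\zeta)$ and $g_k(x)=\varsigma\zeta x^{(j(\zeta))}$, so that $g=0$. The task is to minimize
$$f\colon x\mapsto\sum_{j\in\mathbb N}2^j|x^{(j)}|.$$

This is an instance of Problem 1.1 with $z=0$ and with the prescribed $\zeta$. Algorithm 1.2 becomes a stochastic version of iterative soft thresholding [5]. Since $f\ge\|\cdot\|$, Lemma 3.3(ii) shows that $x_n\to0$ strongly a.s.

**Proposition 5.2.** *In the context of Problem 5.1, let $(\rho_n)$ be positive numbers such that $\sum_n\mathsf P[\zeta\ge2,\ \gamma_n\zeta^2>\rho_n]=+\infty$. Then, a.s., $\varphi(x_{n+1})>\rho_n/8$ infinitely often.*

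*Proof.* Write $k_n=(\varsigma_n,\zeta_n)$ and $j=j(\zeta_n)$. Suppose that $\zeta_n\ge2$ and $\varsigma_nx_n^{(j)}\le0$. After the gradient step, coordinate $j$ has modulus at least $\gamma_n\zeta_n$. It is then thresholded at level $2^j\gamma_n\le\gamma_n\zeta_n/2$. Hence
$$\varphi(x_{n+1})\ge2^j\gamma_n\zeta_n/2\ge\gamma_n\zeta_n^2/8.$$
Given $\mathcal X_n$ and $\zeta_n$, the sign condition has probability at least $1/2$. The claim follows from Lévy's lemma. ∎

Call a Robbins–Monro sequence and a square integrable law *compatible* if $\varphi(x_n)\to0$ a.s. whenever $\zeta$ has that law, for every instance of Problem 1.1 in every separable Hilbert space and every starting point.

**Corollary 5.3.** *The following hold.*

*(i) A sequence and a law are compatible if and only if Assumption 3.1 holds.*

*(ii) A law is compatible with every Robbins–Monro sequence if and only if $\sup_{s>0}s^4\mathsf P[\zeta>s]<+\infty$.*

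*(iii) Let $p\ge2$ and set $N(s)=\operatorname{card}\{n:\gamma_ns>1\}$. A sequence is compatible with every law that has a finite $p$th moment if and only if $N(s)=O(s^{p/2})$ as $s\to+\infty$. For nonincreasing step sizes, this means $\gamma_n=O(n^{-2/p})$.*

*Proof.* (i): Combine Theorem 3.5(i) and Proposition 5.2 with $\rho_n=\rho$. Since $\gamma_n\to0$, the restriction $\zeta\ge2$ affects only finitely many terms.

(ii): If the supremum is finite, then $\mathsf P[\gamma_n\zeta^2>\rho]=O(\gamma_n^2)$. Otherwise, choose $s_j$ such that $\pi_j=\mathsf P[\zeta>s_j]$ satisfies $s_j^4\pi_j\ge2^j$. Let the $j$th block of step sizes consist of $\lceil1/\pi_j\rceil$ copies of $s_j^{-2}$. This block contributes at most $2^{1-j}$ to $\sum\gamma_n^2$, at least $1/\mathsf E\zeta^2$ to $\sum\gamma_n$, and at least $1$ to $\sum\mathsf P[\gamma_n\zeta^2>1]$.

(iii): We use a counting function, as in the weighted strong law of [8]. The series in Assumption 3.1 equals $\mathsf EN(\zeta^2/\rho)$, which proves sufficiency. If the condition fails, choose $1\le s_1<s_2<\cdots$ such that $N(s_j)\ge2^js_j^{p/2}$. Let $\zeta^2$ equal $s_j$ with probability $2^{-j}s_j^{-p/2}$, and $0$ otherwise. Then $\mathsf E\zeta^p=1$ and $\mathsf EN(\zeta^2)=+\infty$. ∎

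**Corollary 5.4.** *Let $p\ge2$. Then the following hold.*

*(i) If $p>2$, $\mathsf E\zeta^p<+\infty$, and $\gamma_n=(n+1)^{-1/2-1/p}$, then $n^r\varphi(x_n)\to0$ a.s. for every $r<1/2-1/p$.*

*(ii) Let $r>1/2-1/p$. For every Robbins–Monro sequence, there are an instance of Problem 1.1 with $\mathsf E\zeta^p<+\infty$ and a starting point such that $\limsup n^r\varphi(x_n)=+\infty$ a.s. If $\gamma_n=(n+1)^{-a}$, the instance can be taken in dimension at most two.*

*Proof.* (i): We may assume that $r\ge0$. With $a=1/2+1/p$, we have $r<1-a$ and $2/(a-r)<p$, so Theorem 3.5(ii) applies.

(ii): Suppose first that $\liminf t_n/n^{r'}<+\infty$ for some $r'\in\left]0,r\right[$. Choose $d>2$ such that $r'(1+2/d)<r$. On $\mathbb R$, take $f=0$, no noise, $x_0=1/2$, and the function $g$ of (4.1) divided by $\sup\gamma_n$. As for $(\bar u_n)$ in the proof of Theorem 4.3, $x_n^{-d}\asymp1+t_n$. Hence $\varphi(x_n)\asymp(1+t_n)^{-1-2/d}$, and the conclusion holds.

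Otherwise, choose $r'<r$ and $p'>p$ such that $r'>1/2-1/p'$. Then $t_n/n^{r'}\to+\infty$. In Problem 5.1, let $\mathsf P[\zeta>s]=(2/s)^{p'}$ for $s\ge2$. Suppose that $\sum_{n\ge1}\mathsf P[\gamma_n\zeta^2>n^{-r'}]<+\infty$. Then $\sum(\gamma_nn^{r'})^{p'/2}<+\infty$, and Hölder's inequality gives
$$t_{2n}-t_n=O(n^{1-2/p'-r'})=O(n^{r'}).$$
Summing over dyadic blocks yields $t_n=O(n^{r'})$, a contradiction. So the series diverges, and Proposition 5.2 gives the conclusion.

Finally, let $\gamma_n=(n+1)^{-a}$. If $r>1-a$, the first case applies. If $r\le1-a$, choose $r'$ with $1/2-1/p<r'<r$. Then $a-r'<1-2r'<2/p$. Apply Theorem 4.3, with $r'$ in place of $r$, to a symmetric $k$ whose moment of order $p$ is finite and whose moment of order $2/(a-r')$ is infinite. ∎
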